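# Double Design Exploration for Generalized Linear Contextual Bandits: The Optimal Regret Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal high-probability regret of generalized linear bandits (GLBs) with $N$ arms and i.i.d. $d$-dimensional contexts. With probability $1-\delta$, our algorithm has regret
$$O\Big(\sigma_*\sqrt{T\big\{d\min(d,\log N)+\min(d,N)\log(1/\delta)\big\}}\Big)$$
plus a term polylogarithmic in $T$. Here $\sigma_*^2$ is the average reward variance of the optimal arm. The bound of Kim, Lee, and Paik (2023) is of order $\sqrt{\kappa^{-1}\phi^{-1}T\log(NT/\delta)}$, where $\kappa$ is the smallest variance and $\phi\le1/d$ is a minimum eigenvalue of the contexts. Our bound needs no eigenvalue condition, and its leading term contains neither $\kappa$ nor $\log T$. Moreover, $\log(1/\delta)$ is multiplied by $\min(d,N)$ instead of $d$, which to our knowledge is new even for linear rewards. A lower bound matches the leading term up to a universal constant. More generally, one tuning parameter traces out the optimal trade-off between typical regret and its tail.

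## 1 Introduction

A contextual bandit learner sees one context vector for each arm, chooses an arm, and receives only that arm's reward. In a generalized linear model (GLM), the mean reward is a known increasing function of a linear predictor. This covers binary and other bounded responses. With finitely many arms the regret grows as $\sqrt{dT}$ up to other factors (Auer 2002; Chu et al. 2011; Li, Lu, and Zhou 2017), and much of the later work concerns those factors.

Suppose the contexts are i.i.d. and their second moment matrix, averaged over arms, has minimum eigenvalue $\phi>0$. The main theorem of Kim, Lee, and Paik (2023) states a regret bound with leading term of order $\sqrt{\kappa^{-1}\phi^{-1}T\log(NT/\delta)}$, where necessarily $\phi^{-1}\ge d$. They leave the lower bound open. Bae and Lee (2026) removed the eigenvalue condition for logistic rewards, with a factor $\kappa^{-1}$ in the leading term.

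These bounds all contain $\sqrt{dT\log(1/\delta)}$, because they require each arm's confidence interval to hold at level $\delta$. Regression-based methods avoid this product but pay $\sqrt{NdT}$. We show that neither cost is necessary. For example, when $N=\log(1/\delta)=\sqrt d$, both kinds of bound are of order $d^{3/4}\sqrt T$, while the optimal rate is $\sqrt{dT\log d}$.

**Table 1.** Leading terms at confidence $1-\delta$, with $K=\min(d,N)$, $\ell=\min(d,\log_2N)$ and $L=\log(e/\delta)$. A dagger marks further logarithmic factors that are omitted.

| Algorithm | Regret bound | Model | Contexts |
|---|---|---|---|
| SupCB-GLM (Li, Lu, and Zhou 2017) | $\kappa^{-1}\sqrt{dT\log(NT/\delta)}$ † | GLM | i.i.d., $\phi>0$ |
| SquareCB (Foster and Rakhlin 2020) | $\sqrt{NT(d+L)}$ † | Linear | arbitrary |
| SupLogistic (Jun et al. 2021) | $\sqrt{dT\log(NT/\delta)}$ † | Logistic | i.i.d., $\phi>0$ |
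| DDRTS-GLM (Kim, Lee, and Paik 2023) | $\sqrt{\kappa^{-1}\phi^{-1}T\log(NT/\delta)}$ | GLM | i.i.d., $\phi>0$ |
| SupSplitLog (Bae and Lee 2026) | $\kappa^{-1}\sqrt{dT\log(NT/\delta)}$ † | Logistic | oblivious |
| **DDE-GLM (proposed)** | $\sigma_*\sqrt{T(d\ell+KL)}$ | GLM | i.i.d. |
| **Lower bound (Theorem 5.7)** | $\sigma_*\sqrt{T(d\ell+KL)}$ | GLM | i.i.d., $\phi^{-1}\le12d$ |

The paper makes four contributions.

- For each $A\ge d\ell$, we give an algorithm whose regret has leading term $\sigma_*\sqrt T(\sqrt A+KL/\sqrt A)$ over a whole range of confidence levels (Theorem 5.1). It needs neither the horizon nor the context distribution. Taking $A=d\ell+KL$ gives the rate in Table 1.
- For linear rewards, we obtain $O(\sqrt{T(d\ell+KL)})$ at every horizon, with no additive term (Corollary 5.2).
- We prove an elliptical potential lemma without a logarithm (Lemma 5.4), and a prediction error bound that separates the dimension from the confidence level (Lemma 5.5).
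- We show that the worst-case regret quantiles of any algorithm lie above one of the curves in Theorem 5.1, up to a universal constant (Theorem 5.7). This holds under all the assumptions of the main theorem of Kim, Lee, and Paik (2023), so it supplies their missing lower bound.

## 2 Generalized linear contextual bandit problem

Let $N,d\ge2$. At round $t$ the learner sees a context set $\mathcal X_t=(X_{1,t},\dots,X_{N,t})$ of vectors in $\mathbb R^d$ and chooses $a_t\in[N]$. Write $x_t=X_{a_t,t}$. Given the past, $\mathcal X_t$ and $a_t$, the reward $Y_t$ has law $P_\theta$, where $\theta=x_t^\top\beta^*$ and $\beta^*$ is unknown. The mean of $P_\theta$ is $\mu(\theta)$ for a known increasing function $\mu$. Define
$$R(T)=\sum_{t=1}^T\Big\{\max_i\mu(X_{i,t}^\top\beta^*)-\mu(x_t^\top\beta^*)\Big\},\qquad \sigma_*^2=\mathbb E\,\mu'\Big(\max_iX_{i,1}^\top\beta^*\Big).$$

We use $K,\ell,L$ as in Table 1, so that $1\le\ell\le K$. We write $\|x\|_M^2=x^\top Mx$. The symbol $\mathbb E_{\mathcal X}$ averages over a fresh context set $\mathcal X=(X_1,\dots,X_N)$ with everything else fixed. The letters $C,c$ denote positive universal constants.

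## 3 Related works

GLBs were introduced by Filippi et al. (2010). For logistic rewards, self-concordance removes $\kappa$ from the leading term (Faury et al. 2020). It also yields bounds that scale with the variance of the optimal arm (Abeille, Faury, and Calauzènes 2021), which Mason, Jun, and Jain (2022) obtained with order $\sqrt d$ for a fixed finite arm set. Sawarni et al. (2024) used the self-concordance of bounded GLMs and an uncertainty-triggered warm-up. Bae and Lee (2026) separated pilot rewards from estimation rewards. Our pilot follows these last two ideas.

For linear rewards, rates of the form $\sqrt{dT\log N}$ are known up to logarithmic factors. For general oblivious contexts an extra $\sqrt{\log T}$ is necessary (Li, Wang, and Zhou 2019), and adaptive contexts cost a polynomial factor (Jin 2026). For i.i.d. contexts, Ruan, Yang, and Zhou (2021), Zanette et al. (2021), and Zhang, Ji, and Zhou (2021) learn designs for the context distribution. Our first design is a weighted form of the uncertainty sampling used in the latter two papers.

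Inverse gap weighting is due to Abe and Long (1999) and was developed by Foster and Rakhlin (2020). Its analysis across epochs comes from Simchi-Levi and Xu (2022), and Lemma 5.6 is an argument of that type. Our second design combines these weights with an optimal design on the current arms, as in Foster et al. (2021); see also Qin and Zhang (2026). What we add is the joint use of the two designs: one controls the mean of the prediction error, and the other controls its deviations.

The trade-off between typical regret and tail risk is known for multi-armed bandits (Lattimore and Szepesvári 2020, Chapter 17; Simchi-Levi, Zheng, and Zhu 2023). Related guarantees for linear bandits have order $d\sqrt T$ or more (see Oh and Lee 2026). Our lower bound adapts the multi-armed argument and Assouad's method to well-conditioned GLM contexts.

## 4 Proposed methods

The inputs are $\kappa$ (see Assumption 3), a parameter $A\ge d\ell$, and the smallest failure probability of interest, $\delta_0\in(0,1)$. Put $\Lambda=A/K$. Epoch $m=1,2,\dots$ consists of three blocks of $n=2^m$ rounds and uses
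$$u_m=\log\frac1{\delta_0}+m+2,\qquad D=d+\Lambda+u_m,\qquad \tau=\frac{\sqrt\Lambda}{200D},\qquad \gamma=\frac{\kappa^2\Lambda\tau^2}{9D}.$$
We omit the epoch index when it is clear.

### 4.1 Pilot and anchored estimator

Block 1 starts from $G=n^{-2}I$. Round $t$ is a *pilot round* if $\max_i\|X_{i,t}\|_{G^{-1}}^2>\gamma$. The learner then plays a maximizing arm and adds $x_tx_t^\top$ to $G$. Let $\mathcal P$ be the set of pilot rounds, and let $\tilde\mu(z)=\mu(0)+\int_0^z\max\{\mu'(y),\kappa\}\,dy$. At the end of the block, the pilot estimator $\bar\beta$ solves
$$\sum_{t\in\mathcal P}\{Y_t-\tilde\mu(x_t^\top\beta)\}x_t=\kappa n^{-2}\beta. \tag{1}$$

Using the final $G$, set $H_0=\kappa^2\Lambda G/(9D)$. A context set is *covered* if $\max_i\|X_i\|_{G^{-1}}^2\le\gamma$. Equivalently, $\max_i\|X_i\|_{H_0^{-1}}\le\tau$.

Let $\mathcal R$ be the set of non-pilot rounds of the epoch whose context sets are covered. At the end of the epoch, the anchored estimator $\widehat\beta_{m+1}$ solves
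$$\sum_{t\in\mathcal R}\{Y_t-\mu(x_t^\top\beta)\}x_t=H_0(\beta-\bar\beta). \tag{2}$$
Each of (1) and (2) is the first-order condition of a strongly convex problem, so it has a unique solution.

### 4.2 Double design exploration algorithm

Let $\widehat\mu_i$ be $\mu(X_i^\top\widehat\beta_m)$ clipped to $[-1,1]$, and let $\widehat\Delta_i=\max_j\widehat\mu_j-\widehat\mu_i$. An arm is *greedy* if $\widehat\Delta_i=0$. Ties are always broken by index.

After Block 1, put $g_i=\mu'(X_i^\top\bar\beta)$. Put $g=\mu'(\max_iX_i^\top\bar\beta)$ on covered sets and $g=1$ on the others. Define
$$s=D+\sum_{t\in\text{Block 1}}g(\mathcal X_t),\qquad w=\sqrt{A/s},\qquad q_i=\frac{gw}{gw+\widehat\Delta_i}\,\mathbb I(\mathcal X\text{ is covered}).$$
To *propose* arm $i$ means to accept and play it with probability $q_i$, and to play a greedy arm otherwise.

The vectors $\sqrt{q_ig_i}X_i$ span at most $K$ dimensions. Hence there is a distribution $\nu=\nu(\mathcal X)$ on $[N]$ such that
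$$\max_iq_ig_i(X_i^\top f)^2\le2K\sum_j\nu_jq_jg_j(X_j^\top f)^2\qquad\text{for all }f\in\mathbb R^d. \tag{3}$$
Indeed, the theorem of Kiefer and Wolfowitz (1960) gives (3) with $K$ in place of $2K$. A deterministic Frank–Wolfe procedure attains $2K$ in polynomial time (Todd 2016). If $N\le d$, the uniform distribution suffices.

> **Algorithm 1: Double Design Exploration (DDE-GLM)**
>
> Set $\widehat\beta_1=0$. For $m=1,2,\dots$:
>
> 1. **Block 1 (pilot).** Play pilot rounds as in Section 4.1, and play greedily in the other rounds. Compute $\bar\beta$, $H_0$ and $w$.
> 2. **Block 2 (design across contexts).** Start from $V=H_0$. In each round, propose an arm maximizing $q_ig_i\|X_i\|_{V^{-1}}^2$. If it is accepted, add $g_iX_iX_i^\top$ to $V$.
> 3. **Block 3 (design within a context).** In each round, propose an arm drawn from $\nu(\mathcal X_t)$.
> 4. Solve (2) to obtain $\widehat\beta_{m+1}$.

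Each epoch solves two convex problems. Each round takes $O(Nd^2)$ operations, apart from computing $\nu$.

## 5 Regret analysis

We state the upper bound, give the lemmas behind it, and then state the lower bound.

### 5.1 A regret bound of DDE-GLM

**Assumption 1 (Boundedness).** $\|X_{i,t}\|_2\le1$ and $\|\beta^*\|_2\le S$. The algorithm does not use $S$.

**Assumption 2 (Bounded rewards).** $P_\theta$ is supported on $[-1,1]$ and has variance at most $\mu'(\theta)$.

**Assumption 3 (Mean function).** $\mu\in C^2(\mathbb R)$, $0<\mu'\le1$ and $|\mu''|\le2\mu'$. Also $\mu'\ge\kappa>0$ on $[-S,S]$.

**Assumption 4 (I.i.d. contexts).** Each $\mathcal X_t$ is drawn independently of the past from one unknown distribution. The arms within a set may be dependent.

These assumptions cover the model of Kim, Lee, and Paik (2023), which is a canonical exponential family with $|Y_t|\le B$. In such a family $\mu'$ is the variance and $\mu''$ is the third central moment. For $B=1$ this gives $\mu'\le1$ and $|\mu''|\le2\mu'$. For general $B$, replace $(Y_t,\beta^*)$ by $(Y_t/B,B\beta^*)$. Both $R(T)$ and $\sigma_*$ scale by $1/B$, so the leading term below is unchanged. The assumptions also cover $\mu(z)=z$.

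**Theorem 5.1 (A regret bound of DDE-GLM).** *Let Assumptions 1–4 hold and let $A\ge d\ell$. For each $T\ge2$ and each $\delta\in[\delta_0,1)$, with probability at least $1-\delta$,*
$$R(T)\le C\sigma_*\sqrt T\Big(\sqrt A+\frac{K\log(e/\delta)}{\sqrt A}\Big)+C\mathcal T_*, \tag{4}$$
*where*
$$\mathcal T_*=S+\frac{d\,\{d+\Lambda+\log(T/\delta_0)\}^3}{\kappa^2\Lambda^2}\log^2T.$$
*Moreover, $\mathbb ER(T)\le C\sigma_*\sqrt{AT}+C\mathcal T_*$.*

**Corollary 5.2.** *Take $A=d\ell+KL$ and $\delta_0=\delta$.*

*(a) With probability at least $1-\delta$,*
$$R(T)\le C\sigma_*\sqrt{T(d\ell+KL)}+CS+C\kappa^{-2}K^2d(d+L)\log^5T.$$

*(b) Suppose $\mu(z)=z$ and $S\le1$. Omit the pilot rounds, treat every set as covered, and use $\bar\beta=0$, $H_0=\Lambda I$ and $s=n$. Then, for each $T$, $R(T)\le C\sqrt{T(d\ell+KL)}$ with probability at least $1-\delta$.*

The leading term of Kim, Lee, and Paik (2023) is at least $L_1\sqrt{T\log(2NT/\delta)/(\kappa\phi)}$, where $L_1$ bounds $\mu'$ on the relevant interval. Corollary 5.2 improves each factor. We have $\sigma_*\le\sqrt{L_1}\le L_1/\sqrt\kappa$. The dimension $d$ replaces $\phi^{-1}\ge d$, and $\phi=0$ is allowed. The $\log T$ disappears, and $\log(1/\delta)$ is multiplied only by $K$. Our additive term has smaller powers of $d$ and $\kappa^{-1}$ than their $\kappa^{-3}\phi^{-2}Nd^2\log(T/\delta)$, but a larger power of $\log T$.

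The input $\delta_0$ affects only $\mathcal T_*$. With $A=d\ell$ and $\delta_0=e^{-d\ell/K}$, the leading term remains $O(\sigma_*\sqrt{d\ell T})$ for all $\delta\ge\delta_0$. Thus, for fixed $N$, a failure probability exponentially small in $d$ costs only a constant factor.

### 5.2 Key derivations for the regret bound

Fix an epoch with $n\ge S$ and condition on all earlier epochs. Nothing is assumed about the accuracy of $\widehat\beta_m$. For a context set, write
$$\mu_i=\mu(X_i^\top\beta^*),\quad \Delta_i=\max_j\mu_j-\mu_i,\quad v_i=\mu'(X_i^\top\beta^*),\quad v=\mu'\big(\max_iX_i^\top\beta^*\big).$$
Integrating $|\mu''|\le2\mu'$ gives
$$\mu'(z)\le e^{2|z-y|}\mu'(y),\qquad |\mu'(z)-\mu'(y)|\le2|\mu(z)-\mu(y)|. \tag{5}$$

Let $U=2d\gamma^{-1}\log(1+n^3)$. Since $U\ge dD^3/\Lambda^2$ and $\Lambda\le D$,
$$U\ge dD\ge A,\qquad \sqrt{AU}\ge KD,\qquad \tau^2\le1/D. \tag{6}$$
Let $p$ be the probability that a fresh set is not covered. Let $p_t$ be the probability, given the earlier rounds, that $t$ is a pilot round.

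**Lemma 5.3 (Pilot).** *With probability at least $1-4e^{-u_m}$:*

1. *$\|\bar\beta-\beta^*\|_{H_0}^2\le\Lambda$, and $g_i/v_i$ and $g/v$ lie in $[1/2,2]$ on all covered sets;*
2. *$np\le\sum_{t\in\text{Block 1}}p_t\le4U$;*
3. *$n\sigma_*^2/4\le s\le4n\sigma_*^2+4U$.*

The usual elliptical potential argument would lose a factor $\log n$ in Block 2. For i.i.d. contexts, the uncertainty at time $a$ limits how much the determinant can grow before time $2a$. This turns the usual bound into a contraction.

**Lemma 5.4 (Elliptical potential without a logarithm).** *Let $V_0\succ0$. Let $z_i(\mathcal X)\in\mathbb R^d$ and $q_i(\mathcal X)\in[0,1]$ be fixed functions with $\|z_i\|_{V_0^{-1}}\le1$. On each of $n=2^m$ i.i.d. context sets, choose $i$ maximizing $q_i\|z_i\|^2_{V_{t-1}^{-1}}$. Set $V_t=V_{t-1}+z_iz_i^\top$ with probability $q_i$, and $V_t=V_{t-1}$ otherwise. Define $W(V)=\mathbb E_{\mathcal X}\max_iq_i\|z_i\|_{V^{-1}}^2$. For $u>0$, with probability at least $1-2e^{-u}$,*
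$$W(V_n)\le150(d+u)/n.$$

*Proof.* Put $B_j=2^jW(V_{2^j})$, so that $B_0\le1$. Fix $0\le j<m$, and let $a=2^j$ and $\lambda=u+m-j$. For $a<t\le2a$ define
$$y_t=\operatorname{tr}\{V_{t-1}^{-1}(V_t-V_{t-1})\},\qquad y_t'=\operatorname{tr}\{V_a^{-1}(V_t-V_{t-1})\}.$$
Both lie in $[0,1]$. The conditional mean of $y_t$ is $W(V_{t-1})\ge W(V_{2a})$, and that of $y'_t$ is at most $W(V_a)$. By Lemma C.1, with probability at least $1-2e^{-\lambda}$,
$$B_{j+1}\le4\sum_ty_t+4\lambda,\qquad \sum_ty_t'\le2B_j+\lambda.$$
We have $\det V_t/\det V_{t-1}=1+y_t$. The inequalities $y/2\le\log(1+y)$ on $[0,1]$, AM–GM, and $\log(1+x)\le\sqrt x$ then give
$$\frac12\sum_ty_t\le\log\frac{\det V_{2a}}{\det V_a}\le d\log\Big(1+\frac1d\sum_ty_t'\Big)\le\Big(d\sum_ty_t'\Big)^{1/2}.$$
Therefore
$$B_{j+1}\le8\sqrt{d(2B_j+\lambda)}+4\lambda\le\tfrac12B_j+64d+5\lambda.$$
The failure probabilities sum over $j$ to at most $2e^{-u}$. Iterating gives $B_m\le128d+10u+21\le150(d+u)$. ∎

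We measure the error $\varepsilon=\widehat\beta_{m+1}-\beta^*$ in the seminorm defined by
$$\|f\|_\star^2=\mathbb E_{\mathcal X}\max_iq_iv_i(X_i^\top f)^2.$$

**Lemma 5.5 (Prediction error bound).** *There is an event $\mathcal E_m$ of probability at least $1-5e^{-u_m}$ on which the conclusions of Lemma 5.3 hold and $|X_i^\top\varepsilon|\le1/20$ for every arm of every covered set. For each $u\ge1$, on $\mathcal E_m$ and outside an event of probability at most $4e^{-u}$,*
$$n\|\varepsilon\|_\star^2\le C(1+\tau^2u)^2(A+Ku). \tag{7}$$

This is where the two designs work together. Block 2 makes the expected error of order $\sqrt{d\ell/n}$. Block 3 makes the seminorm Lipschitz in the standardized noise, with constant of order $\sqrt{K/n}$. We average over contexts before applying concentration, so the deviation level $u$ is multiplied by $K$.

This argument gives no simultaneous confidence intervals, which is why the algorithm never eliminates an arm. We track instead
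$$\Phi_m(\mathcal X)=\max_i\{|\widehat\mu_i-\mu_i|-\Delta_i/2\}\in[0,2],\qquad F_m=2^m\,\mathbb E_{\mathcal X}\Phi_m.$$
Let $r_t$ be the expected regret of round $t$ given the earlier rounds.

**Lemma 5.6 (Contraction across epochs).** *On $\mathcal E_m$,*
$$\sum_{t\in\text{epoch }m}r_t\le12F_m+C\big(\sigma_*\sqrt{An}+U\big). \tag{8}$$
*If (7) also holds, then*
$$F_{m+1}\le\frac{F_m}2+C(1+\tau^2u)^2\,\frac{A+Ku}{\sqrt A}\big(\sigma_*\sqrt n+\sqrt U\big)+16U. \tag{9}$$

Because errors contract, we can allow larger deviations $u$ in the short early epochs. The union bound over epochs then costs only a constant factor in the leading term. Appendix A gives the proofs.

### 5.3 A matching lower bound

Fix any nondegenerate canonical exponential family on $[-1,1]$ and any $\theta_0\in\mathbb R$. Alternatively, take $\mu(z)=z$, rewards in $\{-1,1\}$, and $\theta_0=0$. Put $\sigma^2=\mu'(\theta_0)$. Let $\mathcal I$ be the class of instances with this reward family that satisfy Assumptions 1–4 and
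$$S^2=2\theta_0^2+1,\qquad \frac{\sigma^2}2\le\sigma_*^2\le2\sigma^2,\qquad \phi=\lambda_{\min}\Big(\frac1N\sum_i\mathbb EX_iX_i^\top\Big)\ge\frac1{12d}.$$
For a given algorithm and horizon, define the worst-case quantile
$$Q(\delta)=\inf\Big\{r:\sup_{\mathcal I}\mathbb P(R(T)>r)\le\delta\Big\}.$$

**Theorem 5.7.** *For every algorithm and every $T$, there is $A\ge d\ell$ such that*
$$Q(\delta)\ge c\,\sigma\sqrt T\Big(\sqrt A+\frac{KL}{\sqrt A}\Big)\ge c\,\sigma\sqrt{T(d\ell+KL)}$$
*for all $\delta\le1/4$ satisfying $\sigma^2T\ge d^2+3K^2L^2$.*

Consequently, whenever the leading terms dominate, Corollary 5.2 gives the minimax quantile and (4) gives the optimal trade-off between confidence levels. Both statements hold up to universal constants.

## References

- Abe, N.; and Long, P. 1999. Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Abeille, M.; Faury, L.; and Calauzènes, C. 2021. Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*.
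- Auer, P. 2002. Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.
- Bae, S.; and Lee, D. 2026. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161.
- Chu, W.; Li, L.; Reyzin, L.; and Schapire, R. 2011. Contextual bandits with linear payoff functions. *AISTATS*.
- Faury, L.; Abeille, M.; Calauzènes, C.; and Fercoq, O. 2020. Improved optimistic algorithms for logistic bandits. *ICML*.
- Filippi, S.; Cappé, O.; Garivier, A.; and Szepesvári, C. 2010. Parametric bandits: The generalized linear case. *NeurIPS*.
- Foster, D.; Kakade, S.; Qian, J.; and Rakhlin, A. 2021. The statistical complexity of interactive decision making. arXiv:2112.13487.
- Foster, D.; and Rakhlin, A. 2020. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Jin, T. 2026. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
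- Jun, K.-S.; Jain, L.; Mason, B.; and Nassif, H. 2021. Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*.
- Kiefer, J.; and Wolfowitz, J. 1960. The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12.
- Kim, W.; Lee, K.; and Paik, M. C. 2023. Double doubly robust Thompson sampling for generalized linear contextual bandits. *AAAI*. arXiv:2209.06983.
- Klein, T.; and Rio, E. 2005. Concentration around the mean for maxima of empirical processes. *Annals of Probability* 33.
- Lattimore, T.; and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.
- Li, L.; Lu, Y.; and Zhou, D. 2017. Provably optimal algorithms for generalized linear contextual bandits. *ICML*.
- Li, Y.; Wang, Y.; and Zhou, Y. 2019. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*.
- Mason, B.; Jun, K.-S.; and Jain, L. 2022. An experimental design approach for regret minimization in logistic bandits. *AAAI*.
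- Oh, M.; and Lee, H. 2026. Linear contextual bandits with quasi-optimism. arXiv:2612.09742.
- Qin, H.; and Zhang, C. 2026. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456.
- Ruan, Y.; Yang, J.; and Zhou, Y. 2021. Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*.
- Sawarni, A.; Das, N.; Barman, S.; and Sinha, G. 2024. Generalized linear bandits with limited adaptivity. *NeurIPS*.
- Simchi-Levi, D.; and Xu, Y. 2022. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research* 47.
- Simchi-Levi, D.; Zheng, Z.; and Zhu, F. 2023. Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. Preprint.
- Todd, M. 2016. *Minimum-Volume Ellipsoids: Theory and Algorithms*. SIAM.
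- Tropp, J. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.
- Zanette, A.; Dong, K.; Lee, J.; and Brunskill, E. 2021. Design of experiments for stochastic contextual linear bandits. *NeurIPS*.
- Zhang, Z.; Ji, X.; and Zhou, Y. 2021. Almost optimal batch-regret tradeoff for batch linear contextual bandits. arXiv:2110.08057.

## A Detailed proofs for Theorem 5.1

### A.1 Proof of Lemma 5.3

**Step 1. Accuracy.** Write $\eta_t=Y_t-\mu(x_t^\top\beta^*)$ and $z=G^{-1/2}\sum_{t\in\mathcal P}\eta_tx_t$. The pilot rounds and their arms depend only on the contexts. Given the contexts, Hoeffding's lemma therefore gives $\mathbb Ee^{a^\top z}\le e^{\|a\|_2^2/2}$ for every $a$. Averaging over $a\sim\mathcal N(0,I/2)$ yields $\mathbb Ee^{\|z\|_2^2/4}\le2^{d/2}$. Hence $\|z\|_2^2\le4D$ with probability at least $1-e^{-u_m}$.

We have $\tilde\mu'\ge\kappa$ everywhere and $\tilde\mu=\mu$ on $[-S,S]$. Taking the inner product of (1) with $f=\bar\beta-\beta^*$ gives
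$$\kappa\|f\|_G^2\le\|f\|_G\,(\|z\|_2+\kappa S/n).$$
So $\|f\|_G\le3\sqrt D/\kappa$, that is, $\|f\|_{H_0}^2\le\Lambda$. On covered sets $|X_i^\top f|\le\tau\sqrt\Lambda\le1/200$. Now (5) gives the ratios in item 1.

**Step 2. Coverage.** Each pilot round multiplies $\det G$ by more than $1+\gamma$. The total growth is at most $(1+n^3)^d$ and $\gamma\le1$, so $|\mathcal P|\le U$. By Lemma C.1, $\sum_tp_t\le2U+2u_m\le4U$ with probability at least $1-e^{-u_m}$. Since $G$ increases, $p_t\ge p$ for each $t$.

**Step 3. Scale.** Let $s_0=\sum_{t\in\text{Block 1}}v(\mathcal X_t)$. By Lemma C.1, with probability at least $1-2e^{-u_m}$,
$$n\sigma_*^2/2-u_m\le s_0\le2n\sigma_*^2+u_m.$$
Every uncovered set of Block 1 occurred in a pilot round. Item 1 and $v\le1$ thus give $D+s_0/2\le s\le D+2s_0+U$. Item 3 follows from $u_m\le D\le U$. ∎

### A.2 Proof of Lemma 5.5

Condition on Block 1's contexts and pilot rewards, and suppose the conclusions of Lemma 5.3 hold. The functions $q_i$, $g_i$ and $\nu$ are now fixed. Set $h=1+\tau^2u$ and
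$$\dot\mu_t=\mu'(x_t^\top\beta^*),\qquad H=H_0+\sum_{t\in\mathcal R}\dot\mu_tx_tx_t^\top,\qquad \xi=\sum_{t\in\mathcal R}\eta_tx_t.$$
Every arm $x$ of a covered set satisfies $\|x\|_{H^{-1}}\le\tau$. Steps 1–3 use the size of $\tau$ only through
$$\tau^2\max(\ell,\log d)\le1, \tag{10}$$
which follows from (6).

**Step 1. The design across contexts.** Apply Lemma 5.4 to Block 2, with $z_i=\sqrt{g_i}X_i$ on covered sets and $z_i=0$ elsewhere. Accepted rounds belong to $\mathcal R$, so the final matrix satisfies $V\preceq2H$. Also $v_i\le2g_i$ on covered sets. With probability at least $1-2e^{-u}$,
$$\mathbb E_{\mathcal X}\max_iq_iv_i\|X_i\|_{H^{-1}}^2\le600(d+u)/n. \tag{11}$$

**Step 2. The design within a context.** In Block 3, let $Z_t=g_iX_iX_i^\top$ if the proposed arm $i$ is accepted, and $Z_t=0$ otherwise. These matrices are i.i.d., satisfy $Z_t\preceq\tau^2H_0$, and have mean
$$\Sigma=\mathbb E_{\mathcal X}\sum_j\nu_jq_jg_jX_jX_j^\top.$$
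By (3), $\|f\|_\star^2\le4Kf^\top\Sigma f$.

Put $\alpha=8\tau^2(u+\log d)\le8h$ and $M=n\Sigma+\alpha H_0$. Then $M^{-1/2}Z_tM^{-1/2}\preceq(\tau^2/\alpha)I$. Split $\alpha M^{-1/2}H_0M^{-1/2}$ into deterministic summands obeying the same bound. Lemma C.2 gives $\sum_tZ_t+\alpha H_0\succeq M/2$ with probability at least $1-e^{-u}$. Since $\sum_tZ_t\preceq2(H-H_0)$,
$$n\Sigma\preceq2\sum_tZ_t+\alpha H_0\preceq8hH.$$
Hence
$$\|f\|_\star\le\rho\|f\|_H\quad\text{for all }f,\qquad\text{where }\rho^2=32Kh/n. \tag{12}$$

**Step 3. The noise.** Condition further on all contexts and all internal randomization of the epoch, and suppose (11) and (12) hold. This fixes every action of the epoch, because no action uses a non-pilot reward from the same epoch. The variables $(\eta_t)_{t\in\mathcal R}$ are therefore independent and centered, with $|\eta_t|\le2$ and variance at most $\dot\mu_t$. In particular, $\operatorname{Cov}(\xi)\preceq H$.

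Fix a context set, and let $\zeta_i=X_i^\top H^{-1}\xi/\|X_i\|_{H^{-1}}$, with $0/0=0$. Each $\zeta_i$ has variance at most 1 and summands bounded by $2\tau$. Bernstein's inequality gives
$$\mathbb P\big(\max_i|\zeta_i|>\sqrt{2y}+2\tau y\big)\le2Ne^{-y}.$$
If $\ell=\log_2N$, integration and (10) give $\mathbb E\max_i\zeta_i^2\le C\ell$. If $\ell=d$, the same bound follows from $\zeta_i^2\le\|\xi\|_{H^{-1}}^2$. By Fubini's theorem and (11),
$$\mathbb E\|H^{-1}\xi\|_\star^2\le C\ell(d+u)/n.$$

By (12), each summand of $H^{-1}\xi$ has seminorm at most $2\rho\tau$. A linear functional $a^\top f$ dominated by $\|f\|_\star$ has $\|a\|_{H^{-1}}\le\rho$, so $\operatorname{Var}(a^\top H^{-1}\xi)\le\rho^2$. By Lemma C.3, with probability at least $1-e^{-u}$,
$$\|H^{-1}\xi\|_\star\le C\sqrt{\ell(d+u)/n}+\rho\big(\sqrt{2u}+8\tau u\big).$$
Since $\tau^2u^2\le hu$, $\ell\le K$ and $d\ell\le A$, this implies
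$$n\|H^{-1}\xi\|_\star^2\le Ch^2(A+Ku). \tag{13}$$

**Step 4. Linearization.** Use the conditioning of Step 3, without assuming (11) or (12). Apply Lemma C.3 to the norm $\|\cdot\|_{H^{-1}}$. With probability at least $1-e^{-u_m}$,
$$\|\xi\|_{H^{-1}}\le2\sqrt d+\sqrt{2u_m}+8\tau u_m\le4\sqrt D.$$
Let $\mathcal E_m$ be the intersection of this event with that of Lemma 5.3. Define
$$\Psi(f)=H_0f+\sum_{t\in\mathcal R}\{\mu(x_t^\top(\beta^*+f))-\mu(x_t^\top\beta^*)\}x_t.$$
Equation (2) says that $\Psi(\varepsilon)=\xi+H_0(\bar\beta-\beta^*)$. The last term has $H^{-1}$-norm at most $\sqrt\Lambda$, so $\|\Psi(\varepsilon)\|_{H^{-1}}\le5\sqrt D$ on $\mathcal E_m$.

Suppose $\|\varepsilon\|_H>10\sqrt D$, and let $f$ be the positive multiple of $\varepsilon$ with $\|f\|_H=10\sqrt D$. Then $|x_t^\top f|\le10\tau\sqrt D\le1/20$ for $t\in\mathcal R$. Monotonicity of $\mu$ and (5) give
$$f^\top\Psi(\varepsilon)\ge f^\top\Psi(f)\ge e^{-1/10}\|f\|_H^2>5\sqrt D\,\|f\|_H,$$
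a contradiction. Thus $\|\varepsilon\|_H\le10\sqrt D$, and $|X_i^\top\varepsilon|\le1/20$ on covered sets.

Taylor's theorem and (5) now give $\Psi(\varepsilon)=H\varepsilon+\sum_tc_tx_t$ with $|c_t|\le2\dot\mu_t(x_t^\top\varepsilon)^2$. By Cauchy–Schwarz,
$$\Big\|\sum_tc_tx_t\Big\|_{H^{-1}}\le\Big(\sum_t\frac{c_t^2}{\dot\mu_t}\Big)^{1/2}\le2\tau\|\varepsilon\|_H^2\le\sqrt\Lambda.$$
Therefore $\|\varepsilon-H^{-1}\xi\|_H\le2\sqrt\Lambda$. When (12) holds, this gives $n\|\varepsilon-H^{-1}\xi\|_\star^2\le128hA$. Combining it with (13) proves (7). The failure probabilities of Steps 1–3 total $4e^{-u}$. ∎

### A.3 Proof of Lemma 5.6

**Step 1. Estimated and true gaps.** Every arm satisfies $\widehat\mu_i\le\mu_i+\Delta_i/2+\Phi_m\le\max_j\mu_j+\Phi_m$. An optimal arm satisfies $\widehat\mu_i\ge\max_j\mu_j-\Phi_m$. Hence $|\widehat\Delta_i-\Delta_i|\le\Delta_i/2+2\Phi_m$, and
$$\widehat\Delta_i\le\tfrac32\Delta_i+2\Phi_m,\qquad \Delta_i\le2\widehat\Delta_i+4\Phi_m. \tag{14}$$
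Lemma 5.3 also gives
$$n\sigma_*^2w\le4\sqrt{As},\qquad \sqrt s\le2\big(\sigma_*\sqrt n+\sqrt U\big). \tag{15}$$

**Step 2. Regret in the epoch.** By (14), a greedy arm costs at most $4\Phi_m$. Proposing arm $i$ costs at most $2q_i\widehat\Delta_i+4\Phi_m\le4vw+4\Phi_m$ in expectation. A pilot round costs at most 2. Thus
$$\sum_tr_t\le12F_m+8n\sigma_*^2w+2\sum_tp_t.$$
Lemma 5.3, (15) and $\sqrt{AU}\le U$ give (8).

**Step 3. The next error.** Fix a covered set and let $\zeta^2=\max_iq_iv_i(X_i^\top\varepsilon)^2$. By (5), the error of the new prediction for arm $i$ is at most $2v_i|X_i^\top\varepsilon|$. Clipping does not increase it. Also by (5), $v_i\le v+2\Delta_i$.

If $v_i>2v$, then $v_i\le4\Delta_i$. The error is then at most $8\Delta_i/20\le\Delta_i/2$.

If $v_i\le2v$, then $v_i\le4g$. The error is then at most
$$2\zeta\sqrt{\frac{v_i}{q_i}}\le4\zeta\sqrt{\frac{gw+\widehat\Delta_i}{w}}\le\frac{gw+\widehat\Delta_i}8+\frac{32\zeta^2}w.$$

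Using (14), we obtain $\Phi_{m+1}\le\Phi_m/4+vw/4+32\zeta^2/w$ on covered sets. On other sets $\Phi_{m+1}\le2$. Averaging and multiplying by $2n$ gives
$$F_{m+1}\le\tfrac12F_m+\tfrac12n\sigma_*^2w+64\,n\|\varepsilon\|_\star^2\sqrt{s/A}+4np.$$
Substituting (7), (15) and $np\le4U$ proves (9). ∎

### A.4 Proof of Theorem 5.1

Let $\bar m$ be the epoch containing round $T$, so that $2^{\bar m}\le T$. Regret is nonnegative, so we may complete this epoch. Let $m_0$ be the first epoch with $2^{m_0}\ge S$. The earlier epochs cost at most $C(S+1)$, and $F_{m_0}\le C(S+1)$. We may therefore assume $m_0\le\bar m$. Write $\bar D=D_{\bar m}$ and $\bar U=U_{\bar m}$.

**Step 1. Allocating the failure probability.** In epoch $m\in[m_0,\bar m]$, use Lemmas 5.5 and 5.6 with $u=L+2+j$, where $j=\bar m-m$. The total failure probability is at most
$$\sum_{m\ge1}5e^{-u_m}+\sum_{j\ge0}4e^{-L-2-j}\le0.40\,\delta_0+0.32\,\delta.$$

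**Step 2. Summing the recursion.** Since $u\le D_m+j$, we have $1+\tau^2u\le2+j$. Also $A+Ku\le(3+j)(A+KL)$. The terms of (9) that contain $\sigma_*$ therefore sum to at most
$$C\sigma_*\sqrt T\,\frac{A+KL}{\sqrt A}\sum_{j\ge0}(3+j)^32^{-j/2},$$
and this series converges.

For the terms containing $\sqrt U$, note that $\Lambda+u\le\bar D$. By (6),
$$1+\tau^2u\le2\bar D/D_m,\qquad A+Ku\le K\bar D\le\sqrt{A\bar U}.$$
The definitions also give $U_m\le(D_m/\bar D)^3\bar U$ and $\bar D/D_m\le\bar m/m$. The term for epoch $m$ is thus at most $C\bar U\sqrt{\bar m/m}$. These terms sum to at most $C\bar m\bar U$.

Sum (9) over $m$, move $\frac12\sum_mF_m$ to the left, and apply (8). This yields
$$\sum_{t\le T}r_t\le C\sigma_*\sqrt T\,\frac{A+KL}{\sqrt A}+C(S+\bar m\bar U).$$

**Step 3. Realized regret.** Apply Lemma C.1 to half the regret of each round. Except with probability $e^{-L-1}\le0.14\,\delta$, we have $R(T)\le2\sum_tr_t+2(L+1)$. Since $L\le\bar U$ and $S+\bar m\bar U\le C\mathcal T_*$, this proves (4).

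**Step 4. Expected regret.** By (9), on $\mathcal E_m$ the difference $F_{m+1}-F_m/2$ exceeds $C(1+u)^3(\sigma_*\sqrt{An}+U)$ with probability at most $4e^{-u}$. Outside $\mathcal E_m$, use $F_{m+1}\le4n$, $\sum_tr_t\le6n$ and $n\,\mathbb P(\mathcal E_m^c)\le5$. Integrating over $u$ gives
$$\mathbb EF_{m+1}\le\tfrac12\mathbb EF_m+C\big(\sigma_*\sqrt{An}+U\big).$$
Summing this and using (8) proves the bound on $\mathbb ER(T)$. ∎

### A.5 Proof of Corollary 5.2

Part (a) follows from (4), because $KL\le A$ and $(d+L)/K\le\Lambda\le d+L$.

For part (b), the conclusions of Lemma 5.3 hold surely with $U=0$, $v_i=g_i=v=g=1$ and $\tau^2=1/\Lambda$. Condition (10) holds because $\ell\le\Lambda$ and
$$\log d=\log K+\log(d/K)\le\ell+\ell(d/K-1)\le\Lambda.$$
In Step 4 of Section A.2, $\Psi(f)=Hf$. Hence $\|\varepsilon-H^{-1}\xi\|_H\le\sqrt\Lambda$ surely. In Section A.3, the new prediction error is at most $|X_i^\top\varepsilon|$ and the case $v_i>2v$ never occurs. The bound $|X_i^\top\varepsilon|\le1/20$ is therefore not needed.

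Thus (8) holds surely, and (9) holds with probability at least $1-4e^{-u}$, both with $U=0$. Since $L\le\Lambda$, the choice $u=L+2+j$ gives $1+\tau^2u\le4+j$. The summation in Section A.4 yields $R(T)\le C\sqrt{AT}+CL$. Finally, $R(T)\le2T$ and $\min(T,L)\le\sqrt{AT}$. ∎

## B Proof of Theorem 5.7

All predictors below lie within $1/4$ of $\theta_0$. On this interval,
$$\sigma^2/2\le\mu'\le2\sigma^2,\qquad \mathrm{KL}(P_\theta,P_{\theta'})\le\sigma^2(\theta-\theta')^2. \tag{16}$$
For exponential families, the divergence equals $\frac12\mu'(\tilde\theta)(\theta-\theta')^2$ at an intermediate point, so (16) follows from (5). For the linear family, it equals $(\theta-\theta')^2/\{2(1-\tilde\theta^2)\}$ at an intermediate point.

Let $\mathbf e_0,\dots,\mathbf e_{d-1}$ be the standard basis, and write $r=Q(1/4)$. We may assume $\sigma^2T\ge d^2$. Whenever a list below has fewer than $N$ vectors, we fill it with uniformly random copies of its members.

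**Step 1. Typical regret.** Let $k=\min(d-1,\lfloor\log_2N\rfloor)\ge\ell/2$. In each round, draw a uniform $k$-subset $J\subseteq[d-1]$ and offer the vectors
$$2^{-1/2}\Big(\mathbf e_0+k^{-1/2}\sum_{j\in J}s_j\mathbf e_j\Big),\qquad s\in\{-1,1\}^J.$$
The averaged second moment matrix is diagonal, with entries at least $1/(2d)$. For $\omega\in\{-1,1\}^{d-1}$, set
$$\beta^\omega=\sqrt2\Big(\theta_0\mathbf e_0+\alpha\sum_j\omega_j\mathbf e_j\Big),\qquad \alpha^2=\frac{d-1}{32\sigma^2T}.$$
Since $(d-1)\alpha^2\le1/32$, these instances belong to $\mathcal I$.

Flipping $\omega_j$ changes the predictor by $2\alpha/\sqrt k$, and only in rounds with $j\in J$. By (16), the divergence between the two histories is at most $4T\sigma^2\alpha^2/(d-1)=1/8$. Their total variation distance is therefore at most $1/4$.

Draw $\omega$ uniformly. The current $J$ is independent of the past. Given $j\in J$, the chosen sign $s_j$ thus differs from $\omega_j$ with probability at least $3/8$. The fraction of wrong signs among all $kT$ signs has mean at least $3/8$. So, for some $\omega$, this fraction is at least $1/8$ with probability at least $2/7>1/4$. Each wrong sign costs at least $\sigma^2\alpha/\sqrt k$. Hence
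$$r\ge\sigma^2\alpha\sqrt k\,T/8\ge\sigma\sqrt{d\ell T}/91. \tag{17}$$

**Step 2. The tail.** We claim that
$$r\,Q(\delta)\ge c\,\sigma^2KLT. \tag{18}$$
Since $Q(\delta)\ge r$, this is immediate if $r^2>\sigma^2(K-1)LT/4096$. It follows from (17) if $L<14$. Assume that neither holds.

Each round is a *choice round* with probability $1/2$. It offers $z_0=\mathbf e_0/\sqrt2$ and $z_j=(\mathbf e_0+\mathbf e_j)/\sqrt2$ for $1\le j<K$. In any other round, all arms equal $(\mathbf e_0\pm\mathbf e_j)/\sqrt2$, with a uniform sign and a uniform $j\in\{K,\dots,d-1\}$. If $K=d$, they all equal $z_0$ instead.

The quadratic form of the averaged second moment matrix at $f$ is at least
$$\frac{f_0^2}4+\frac1{4K}\sum_{1\le j<K}(f_0+f_j)^2+\frac1{4d}\sum_{j\ge K}f_j^2\ge\frac{\|f\|_2^2}{12d},$$
where we used $(f_0+f_j)^2\ge f_j^2/3-f_0^2/2$. Now set
$$\alpha=\frac{(K-1)L}{256\,r},\qquad \beta^0=\sqrt2\Big(\theta_0\mathbf e_0-\alpha\sum_{1\le j<K}\mathbf e_j\Big).$$
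Let $\beta^j$ be $\beta^0$ with coordinate $j$ negated, and let $\mathbb P_j$ be the corresponding law. By (17) and $\sigma^2T\ge3K^2L^2$, we have $(K-1)\alpha^2\le1/16$. These instances therefore belong to $\mathcal I$.

Let $n_j$ count the pulls of $z_j$, and let $E$ be the event that there are at least $T/2$ choice rounds. Then $\mathbb P_0(E)\ge1/2$. Under $\beta^0$, each pull of $z_j$ with $j\ge1$ costs at least $\sigma^2\alpha/2$. So, with $\mathbb P_0$-probability at least $1/4$, both $E$ and $\sum_{j\ge1}n_j\le2r/(\sigma^2\alpha)$ hold. On this event, at least half of the indices $j\ge1$ satisfy
$$n_j\le y:=\frac{4r}{\sigma^2\alpha(K-1)}=\frac{1024\,r^2}{\sigma^2(K-1)^2L}\le\frac T4.$$
Hence, for some $j$, the event $B=E\cap\{n_j\le y\}$ has $\mathbb P_0(B)\ge1/8$.

Stop the experiment when $z_j$ is chosen for the $(\lfloor y\rfloor+1)$-th time, before that reward is revealed, or after round $T$ if this never happens. The stopped history determines $B$. Its divergence between $\mathbb P_0$ and $\mathbb P_j$ is at most $4\sigma^2\alpha^2y=L/16$. Data processing gives
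$$\mathbb P_0(B)\log\frac1{\mathbb P_j(B)}\le\frac L{16}+\log2.$$
Thus $\log(1/\mathbb P_j(B))\le L/2+8\log2<L-1$, which means $\mathbb P_j(B)>\delta$.

Under $\beta^j$, the event $B$ forces at least $T/4$ choice rounds in which the optimal vector $z_j$ is missed. Therefore
$$Q(\delta)\ge\frac{T\sigma^2\alpha}8=\frac{\sigma^2(K-1)LT}{2048\,r},$$
which proves (18).

**Step 3. Conclusion.** Define $A$ by $r=\sigma\sqrt{AT}/91$. It does not depend on $\delta$, and (17) gives $A\ge d\ell$. The bounds $Q(\delta)\ge r$ and (18) prove the first inequality of the theorem. The second follows from $(\sqrt A+KL/\sqrt A)^2\ge A+2KL$. ∎

## C Technical lemmas

**Lemma C.1.** *Let $y_1,\dots,y_n\in[0,1]$ be adapted, with conditional means $\bar y_t$ given the past. Each of the inequalities*
$$\sum_ty_t\le2\sum_t\bar y_t+u,\qquad \sum_t\bar y_t\le2\sum_ty_t+2u$$
*holds with probability at least $1-e^{-u}$.*

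*Proof.* On $[0,1]$, $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp\sum_t(y_t-2\bar y_t)$ and $\exp\sum_t(\bar y_t/2-y_t)$ are supermartingales. Apply Markov's inequality. ∎

**Lemma C.2 (Tropp 2012, Theorem 1.1).** *Let $M_t$ be finitely many independent $d\times d$ matrices with $0\preceq M_t\preceq bI$ and $\sum_t\mathbb EM_t=I$. Then $\mathbb P\big(\lambda_{\min}(\sum_tM_t)\le1/2\big)\le de^{-1/(8b)}$.*

**Lemma C.3 (Talagrand's inequality; Klein and Rio 2005, Theorem 1.1).** *Let $\|\cdot\|$ be a seminorm on $\mathbb R^d$. Let $\xi_t$ be finitely many independent centered vectors with $\|\xi_t\|\le b$. Suppose $\operatorname{Var}\psi(\sum_t\xi_t)\le\varsigma^2$ for every linear functional $\psi$ with $|\psi|\le\|\cdot\|$. Then $Z=\|\sum_t\xi_t\|$ satisfies, for $x>0$,*
$$\mathbb P(Z\ge\mathbb EZ+x)\le\exp\Big(-\frac{x^2}{2\varsigma^2+4b\,\mathbb EZ+3bx}\Big).$$
*In particular, $Z\le2\,\mathbb EZ+\varsigma\sqrt{2u}+4bu$ with probability at least $1-e^{-u}$.*

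## D Limitations

1. For nonlinear links, the bounds match only once the leading term exceeds $\mathcal T_*$. We do not claim that $\mathcal T_*$ is optimal.
2. The analysis needs i.i.d. contexts and bounded rewards. The result of Bae and Lee (2026) also covers oblivious contexts, which ours does not.
3. DDE-GLM is not a Thompson sampling method. Each estimator is fitted to the rewards of one epoch, and earlier rewards affect it only through the choice of arms.
4. The constants were chosen for short proofs, and the algorithm has not been evaluated empirically.
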